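# A Single Neuron Reveals the Width of a Deep Residual Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random residual network with branches scaled by $1/\sqrt{depth}$, the limiting law of a neuron carries no trace of the width. We ask how deep the network must be before one neuron, followed across the layers on one input, determines the width $n$ exactly. For ReLU the threshold is depth $n^5$. For leaky ReLU, tanh and GELU it is depth $n^7$. More generally, we find the smallest detectable change of width at every depth $L\gg n$, with matching upper and lower bounds. For the second group of activations, this resolution stalls at $\sqrt n$ between depths $n^3$ and $n^5$.

## 1 Introduction

Hayou and Yang (2023) proved that the width and depth limits of a ReLU residual network (ResNet) commute at initialization. At any given layer, a neuron is within Wasserstein distance $O(n^{-1/2}+L^{-1/2})$ of a Gaussian law that depends on neither the width $n$ nor the depth $L$. Their proof treats the neurons as particles that interact only through a common volatility.

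This picture suggests a question: *can one of the particles count the others?* We record one coordinate of the hidden state at every layer, for a single input, and try to recover $n$. Adding a neuron changes the volatility by $O(1/n)$, far less than its random fluctuations, which have size $n^{-1/2}$.

We show that exact recovery is possible, and that the required depth depends on an algebraic property of the activation. It is $n^5$ for ReLU and $n^7$ for generic activations. At a depth where a ReLU neuron begins to identify the width exactly, a leaky ReLU neuron still leaves an uncertainty of $\sqrt n$.

The main work is to show that no procedure does better. We couple two networks of different widths so that the observed neuron takes exactly the same values in both. For generic activations this requires steering the hidden neurons on two time scales, to match both the volatility and the volatility of the volatility. Proofs are in the appendix.

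## 2 Related Work

### 2.1 Width and depth limits

Peluchetti and Favaro (2020) obtained diffusions as infinite-depth limits of ResNets. Hayou (2022) observed that, for ReLU, the post-activation norm then resembles a geometric Brownian motion. This special structure underlies our exponent 5. Without the branch scaling, the ratio $L/n$ is already visible in the last layer (Li, Nica and Roy, 2021).

Joint limits have since been established during training, for linear networks by Zhang and Hayou (2026) and for two-layer blocks by Chizat (2025) and Chaintron, Chizat and Maass (2026). These works compare a network with its limit. We compare two finite widths in total variation, and know of no earlier bounds for this problem. Carlini et al. (2024) recover the width of a language model by a rank computation, which uses more inputs and outputs than the width.

### 2.2 Propagation of chaos

For regular interactions through the drift, the whole path of one of $n$ particles is within $O(1/n)$ of its limit in total variation (Lacker, 2023), so it cannot reveal $n$. Grass, Guillin and Poquet (2024) obtain this rate at a fixed time for a class of interacting diffusion coefficients. Here the number of observation times grows with $n$.

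### 2.3 Volatility estimation and couplings

The rate $L^{-1/4}$ is classical for parameters of a stochastic volatility (Hoffmann, 2002). Our estimators adapt the block statistics of Vetter (2015) for volatility of volatility and of Wang and Mykland (2014) for leverage. Lower bounds for those models do not apply here, because changing $n$ changes the dimension of the hidden process.

Steering one process towards another and paying in relative entropy is the method of generalized couplings (Hairer, Mattingly and Scheutzow, 2011; Kulik and Scheutzow, 2020). We build a two-scale version for particle systems of different sizes.

## 3 Setup and Definitions

Fix a nonzero input $a\in\mathbb R^d$ and consider
$$Y_0=W_{in}a,\qquad Y_{l+1}=Y_l+L^{-1/2}W_{l+1}\phi(Y_l),\qquad 0\le l<L .$$
The weights are independent, with $W_{in}^{ij}\sim\mathcal N(0,1/d)$ and $W_l^{ij}\sim\mathcal N(0,1/n)$. Put
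$$q_0=\|a\|^2/d,\qquad g=\phi^2,\qquad \psi=(g')^2 .$$
In law, $Y_l=Y(l/L)$, where $Y(0)\sim\mathcal N(0,q_0I_n)$, $B$ is a Brownian motion in $\mathbb R^n$, and
$$dY(t)=\sqrt{V_{\lfloor tL\rfloor}}\,dB(t),\qquad V_l=\frac1n\sum_{j\le n}g(Y_l^j).\tag{1}$$

Write $\bar f(s)=\mathbb Ef(\sqrt s\,\xi)$ with $\xi\sim\mathcal N(0,1)$. The limiting variance $q_t$ and squared volatility $v_t$ are given by $\dot q_t=v_t=\bar g(q_t)$.

**Assumption.** The function $g$ is not constant. Each $f\in\{g,\psi\}$ has a Lipschitz derivative, and $f''$ is Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$.

**Definition 1 (Closed and generic activations).** The activation is *closed* if $\psi=\alpha g+\beta$ for some constants $\alpha,\beta$. It is *generic* if it is not closed and $g'\neq0$ almost everywhere.

ReLU, the identity and the absolute value are closed, with $\psi=4g$. Leaky ReLU with slope in $(0,1)$, tanh, GELU, SiLU and softplus are generic. For a generic activation, $g'$ and $\psi'$ are linearly independent.

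**Definition 2 (Observed law).** Fix $k\ge1$. We write $P_{n,L}$ for the law of $(Y_l^j)_{j\le k,\ 0\le l\le L}$.

Our estimators use one neuron, and our impossibility results hold for every fixed $k$. The observer knows $\phi$, $q_0$ and $L$. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. All limits are taken along sequences with
$$n\to\infty,\qquad L/n\to\infty .$$

## 4 Warmup: At Infinite Depth, One Neuron Determines the Width

**Proposition 1.** Let $dX=\sqrt V\,dB$ in $\mathbb R^n$, with $V=\frac1n\sum_jg(X^j)$. Put $S=\frac1n\sum_j\psi(X^j)$ and $y=X^1$. Then
$$d\langle y\rangle=V\,dt,\qquad d\langle V\rangle=\frac{VS}{n}\,dt,\qquad d\langle V,y\rangle=\frac{Vg'(y)}{n}\,dt .$$

*Proof.* By Itô's formula, the martingale part of $dV$ is $n^{-1}\sqrt V\sum_jg'(X^j)\,dB^j$. ∎

By the first identity, the path of $y$ determines the path of $V$. The second identity then determines $S/n$. For a closed activation $S=\alpha V+\beta$, which gives $n$ wherever $VS\ne0$.

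For a generic activation, $S$ has its own fluctuations of order $n^{-1/2}$, and these can mask a change of $\sqrt n$ in the width. The third identity still gives $n$. It measures the influence of the neuron on its own volatility, which is a weaker signal.

**Summary.** *There are two ways to read the width from a neuron. The stronger one is exact for closed activations.*

## 5 Main Results: The Depth Needed to Read the Width

### 5.1 Resolution at every depth

Define the resolution $\rho=\rho(n,L)$ by the following table.

| | $n\ll L\le n^3$ | $n^3\le L\le n^5$ | $L\ge n^5$ |
|---|---|---|---|
| closed | $n^{5/4}L^{-1/4}$ | $n^{5/4}L^{-1/4}$ | $n^{5/4}L^{-1/4}$ |
| generic | $n^{5/4}L^{-1/4}$ | $n^{1/2}$ | $n^{7/4}L^{-1/4}$ |

**Theorem 1 (Resolution).** Let $\phi$ be closed or generic, and let $m>n$.

1. If $(m-n)/\rho\to\infty$, then $\mathrm{TV}(P_{n,L},P_{m,L})\to1$.
2. If $(m-n)/\rho\to0$, then $\mathrm{TV}(P_{n,L},P_{m,L})\to0$.

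Part 1 is proved in Appendix B and Part 2 in Appendix C.

### 5.2 Estimators and exact recovery

Let $y_l=Y^1_l$, and define
$$x_l=L(y_{l+1}-y_l)^2,\qquad G_l=\sum_{l'<l}g'(y_{l'})(y_{l'+1}-y_{l'}).$$
Choose an even block length $K$ and put $M=\lfloor L/K\rfloor$. For $0\le p<K$, let $w_p=-1/K$ if $p<K/2$ and $w_p=1/K$ otherwise. Let $\omega_p=\sum_{p'>p}w_{p'}$. For a sequence $z$ and $0\le i<M$, set
$$[z]_i=\sum_pw_pz_{iK+p}=\sum_p\omega_p(z_{iK+p+1}-z_{iK+p}),\qquad J[z]=\frac1L\sum_{i,p}\omega_p^2z_{iK+p}.$$
Functions of $t$ are read as sequences by setting $t=l/L$. With
$$\mathcal Q=\sum_i[x-v]_i^2-\frac2{3K^2}\sum_{l<MK}x_l^2,$$
we define three estimators of the inverse width:
$$\hat\theta_1=\frac{\mathcal Q}{J[\alpha x^2/3+\beta x]},\qquad \hat\theta_2=\frac{\mathcal Q}{J[v\,\bar\psi(q)]},\qquad \hat\theta_3=\frac{\sum_i[x-v]_i[G]_i}{\sum_i[G]_i^2}.$$

**Theorem 2 (Estimation).** Suppose $M\to\infty$ and $nM=O(K)$. If the network has width $\nu\ge n$, then
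$$\begin{aligned}
\hat\theta_1-1/\nu&=O_P(n^{-1}M^{-1/2})&&\text{for closed }\phi,\\
\hat\theta_2-1/\nu&=O_P(n^{-1}M^{-1/2}+n^{-3/2})&&\text{for both classes},\\
\hat\theta_3-1/\nu&=O_P(n^{-1/2}M^{-1/2})&&\text{for generic }\phi.
\end{aligned}$$

The proof is in Appendix B.

**Theorem 3 (Exact recovery).** Let $e=5$ for closed activations and $e=7$ for generic ones. If $L/n^e\to\infty$, there is an estimator $\hat n$, computed from one neuron, with $\mathbb P(\hat n=n)\to1$. If $L/n^e\to0$, no test between widths $n$ and $n+1$ is asymptotically better than a coin toss.

*Proof.* In the closed case, use $\hat\theta_1$ with $K\asymp L^{3/5}$. In the generic case, use $\hat\theta_3$ with $K\asymp L^{4/7}$. Neither choice depends on $n$. Theorem 2 gives an error $o_P(n^{-2})$, so it suffices to round $1/\hat\theta$. The converse is Theorem 1 with $m=n+1$. ∎

## 6 Implications: The Role of Width and Depth

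The commuting limit describes each layer separately. Theorem 1 measures what is retained by all the layers together. As soon as $L\gg n$, one neuron distinguishes width $n$ from width $\lceil1.01n\rceil$, although its law at any one layer has the same limit in both networks.

The result also separates activations that have similar limiting behavior. At $L=n^4$, a ReLU neuron resolves the width to order $n^{1/4}$. With any fixed leak in $(0,1)$, it cannot do better than order $n^{1/2}$.

## 7 Conclusion and Limitations

We have found, up to constant factors, how accurately a fixed number of neurons determine the width of a ResNet with $L\gg n$. We have not determined the limiting total variation when $m-n\asymp\rho$. The lower bounds concern one input and Gaussian initialization. The depths $n^5$ and $n^7$ are far beyond those used in practice, so these thresholds describe the model and do not give a practical extraction method.

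## A Some Technical Results for the Proofs

We use the standard time-change theorem (Revuz and Yor, Chapter V, §1). Let $X$ be a continuous local martingale in $\mathbb R^N$ with $X(0)\sim\mathcal N(0,q_0I)$ and $\langle X^i,X^j\rangle_t=\delta_{ij}(\tau_t-q_0)$. Then, on an enlarged space,
$$X(t)=\mathsf B(\tau_t),$$
where $\mathsf B$ has the law of a standard Brownian motion restricted to $[q_0,\infty)$. For (1), $\dot\tau_t=V_{\lfloor tL\rfloor}$.

**Lemma 1.** Let $I=[q_0,q_0+C_0]$. The constants below depend on $q_0$ and $C_0$.

(a) If $f$ is locally Lipschitz and $f'$ has polynomial growth, then
$$\sup_{s\in I}\Big|\frac1N\sum_jf(\mathsf B^j(s))-\bar f(s)\Big|=O_P(N^{-1/2}).$$

(b) Suppose $1/C_0\le\dot\tau\le C_0$ up to a random time $\sigma\le1$. For bounded $h$ and deterministic $a_j$,
$$\mathbb E\int_0^\sigma\Big(\sum_ja_j\big(h(X^j(t))-\bar h(\tau_t)\big)\Big)^2dt\le C\sum_ja_j^2\ \sup_I\overline{h^2}.$$

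(c) With probability $1-o(1/N)$, we have $\#\{j:|\mathsf B^j(s)|\le\delta\}\le CN\delta$ for all $s\in I$ and all $\delta\ge N^{-3/4}$.

*Proof.* (a) After centering and multiplying by $\sqrt N$, the average has bounded variance, and its increments have fourth moments $O(|s-s'|^2)$. Apply Kolmogorov's criterion.

(b) Substitute $s=\tau_t$, extend the integral to $I$, and use the independence of the $\mathsf B^j(s)$ at fixed $s$.

(c) For fixed $s$ and $\delta$, the count is binomial with mean $O(N\delta)$. The bound therefore fails with probability at most $\exp(-cN^{1/4})$. Take a union bound over dyadic $\delta\le1$ and a time grid of mesh $N^{-2}$. Outside an event of probability $O(N^3e^{-c\sqrt N})$, no coordinate moves by more than $N^{-3/4}$ between grid points. ∎

**Lemma 2.** For a network of width $\nu$ and $f$ as in Lemma 1(a),
$$\sup_{t\le1}|\tau_t-q_t|+\sup_{t\le1}\Big|\frac1\nu\sum_jf(Y^j(t))-\bar f(q_t)\Big|=O_P(\nu^{-1/2}+L^{-1}).$$

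*Proof.* Until $\tau$ leaves $[q_0,q_1+1]$, Lemma 1(a) gives $\dot\tau_t=\bar g(\tau_{\lfloor tL\rfloor/L})+O_P(\nu^{-1/2})$, uniformly in $t$. The functions $\bar g$ and $\bar f$ are smooth on $(0,\infty)$. Gronwall's lemma bounds the first term, and Lemma 1(a) then bounds the second. ∎

## B Proof of Theorem 2 and of Theorem 1, Part 1

Write $x_l=V_l\xi_l^2$, where $\xi_l$ is the standardized increment of $B^1$. Put
$$S_l=\frac1\nu\sum_j\psi(Y_l^j),\qquad N_l=\sum_{l'<l}\frac1\nu\sum_jg'(Y^j_{l'})(Y^j_{l'+1}-Y^j_{l'}).$$
The increment $\Delta N_l=N_{l+1}-N_l$ is conditionally Gaussian with variance $V_lS_l/(\nu L)$.

By Lemma 2 and the time change, $\max_l(V_l+S_l+|y_l|)=O_P(1)$. In moment computations, we discard all terms from the first layer at which this quantity exceeds a large constant. This alters the variables on an event of arbitrarily small probability, so the moment bounds give $O_P$ bounds for the original variables.

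**Step 1: Removing the drift.** Itô's formula and $\dot v_t=\frac12v_t\overline{g''}(q_t)$ give
$$V_l-v_{l/L}=V_0-v_0+N_l+N_l^*+\int_0^{l/L}\mu_t\,dt,$$
where
$$\mu_t=\frac{V_{\lfloor tL\rfloor}}{2\nu}\sum_jg''(Y^j(t))-\dot v_t .$$
Here $N^*$ is the martingale obtained by integrating $\nu^{-1}(g'(Y^j(t))-g'(Y^j_{\lfloor tL\rfloor}))$ against $dY^j$ and summing over $j$. Its increments have second moment $O(1/(nL^2))$.

Lemmas 1(b) and 2 give $\int_0^1\mu^2=O_P(1/n)$. Applying Cauchy–Schwarz on each block, we obtain
$$[x-v]_i=Z_i+U_i,\qquad \sum_iU_i^2=O_P\Big(\frac1{nM}\Big),\tag{2}$$
where
$$Z_i=\sum_p\Big(\omega_p\Delta N_{iK+p}+w_pV_{iK+p}(\xi_{iK+p}^2-1)\Big).$$
Burkholder's inequality and $nM=O(K)$ give
$$\|Z_i\|_{L^4}^2\le\frac C{nM}+\frac CK\le\frac{C'}{nM},\qquad \|[G]_i\|_{L^4}^2\le\frac CM.\tag{3}$$

**Step 2: The first two estimators.** The variables $\Delta N_l$ and $\xi_l^2-1$ are conditionally uncorrelated, because odd Gaussian moments vanish. Also, the conditional mean of $x_l^2$ is $3V_l^2$. Hence
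$$Z_i^2-\frac2{3K^2}\sum_px_{iK+p}^2-\frac1{\nu L}\sum_p\omega_p^2V_{iK+p}S_{iK+p}$$
is a martingale difference sequence in $i$. By (3), its terms have $L^2$ norm $O(1/(nM))$. Summing and using (2),
$$\mathcal Q=J[VS]/\nu+O_P(n^{-1}M^{-1/2}).$$

Since $K^{-1}\sum_p\omega_p^2\to1/12$, we have $J[z]\to\frac1{12}\int_0^1z$ for continuous $z$. By Lemma 2,
$$J[VS]=J[v\bar\psi(q)]+O_P(n^{-1/2}),$$
and the right side has a positive limit. This proves the bound for $\hat\theta_2$.

In the closed case, $\alpha x_l^2/3+\beta x_l$ has conditional mean $V_lS_l$. Thus $J[\alpha x^2/3+\beta x]=J[VS]+O_P(L^{-1/2})$, which proves the bound for $\hat\theta_1$.

**Step 3: The third estimator.** The increment $\Delta G_l$ is a predictable multiple of $\xi_l$. It is conditionally uncorrelated with both $\xi_l^2-1$ and $\Delta N_l-\Delta G_l/\nu$. Therefore $[G]_i(Z_i-[G]_i/\nu)$ is a martingale difference sequence, with $L^2$ norms $O(n^{-1/2}M^{-1})$. By (2) and (3),
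$$\sum_i[x-v]_i[G]_i=\frac1\nu\sum_i[G]_i^2+O_P(n^{-1/2}M^{-1/2}).$$
Similarly,
$$\sum_i[G]_i^2=J[V\psi(y)]+O_P(M^{-1/2})=\frac1{12}\int_0^1v_t\,\psi(\mathsf B^1(q_t))\,dt+o_P(1).$$
The last integral has a fixed law. It is almost surely positive, since $\psi$ is continuous and $\psi(\mathsf B^1(q_0))>0$ almost surely. This proves Theorem 2. ∎

**Proof of Theorem 1, Part 1.** Take $K\asymp\sqrt{nL}$, so that $M\asymp\sqrt{L/n}$. In each cell of the table, one of the three estimators has error $O_P(\rho/n^2)$ under both widths. Since $\rho=o(n)$,
$$\frac1n-\frac1m\ge\frac{\min(m-n,n)}{2n^2}\gg\frac\rho{n^2}.$$
Comparing the estimator with the midpoint of $1/n$ and $1/m$ gives a test whose two error probabilities tend to zero. ∎

## C Proof of Theorem 1, Part 2

Put
$$\epsilon=\frac{m-n}{n}\ge\frac1n,\qquad \gamma_1=\sqrt{L/n},\qquad \gamma_2=\sqrt{\gamma_1/n}.$$
Then $\epsilon\to0$ and $\gamma_2\le\gamma_1=o(L)$. By passing to subsequences, it suffices to treat two cases. The number $r$ will be the number of statistics that we match.

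- **Case $r=1$.** The activation is closed, or $L=o(n^3)$. The hypothesis says that $\gamma_1\epsilon^2\to0$.
- **Case $r=2$.** The activation is generic and $L\ge cn^3$. The hypothesis gives $n\epsilon^2\to0$ and $\gamma_1\epsilon^2/n\to0$. Since $\epsilon\ge1/n$, it also gives $\gamma_2=o(n)$.

Call the coordinates in $H=\{k+1,\dots,m\}$ hidden, and let $\nabla$ be the gradient in these coordinates. On $\mathbb R^m$ define
$$F_1(x)=\frac1n\sum_{j\le n}g(x_j),\qquad \tilde F_1(x)=\frac1m\sum_{j\le m}g(x_j),$$
$$F_2=n\|\nabla F_1\|^2=\frac1n\sum_{k<j\le n}\psi(x_j),\qquad \tilde F_2=n\|\nabla\tilde F_1\|^2=\frac n{m^2}\sum_{j\in H}\psi(x_j).$$
Write $f_1=g$, $f_2=\psi$ and $c_i(x)=f_i'(x)/(1+x^2)$. The functions $c_i$ are bounded and Lipschitz, and $(f_i')_{i\le r}$ are linearly independent.

Let $Y$ solve (1) in $\mathbb R^m$ with $V_l=F_1(Y_l)$. Its first $n$ coordinates form a network of width $n$, and the others are passive. We will construct a process $\tilde Y$ that shares its first $k$ coordinates with $Y$ and is close in law to a network of width $m$.

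### C.1 Coupling the first layer

**Lemma 3.** There is a vector $\tilde Y_0$, with the same first $k$ coordinates as $Y_0$, whose law is within $o(1)$ of $\mathcal N(0,q_0I_m)$ in total variation. For some deterministic $\eta\to0$, with probability tending to one,
$$\tilde F_i(\tilde Y_0)=F_i(Y_0)\quad(i\le r),\qquad \|\tilde Y_0-Y_0\|_\infty\le\eta/\sqrt n.\tag{4}$$

*Proof.* Write $Y_0^H=\chi+\chi'$, with independent $\mathcal N(0,q_0I/2)$ summands. Put $h_i(x)=\mathbb Ef_i'(x+\chi'_m)$. The functions $(h_i)_{i\le r}$ are linearly independent, because Gaussian convolution is injective on functions of polynomial growth.

Apply Gram–Schmidt to the $r$ vectors $(h_i(\chi_j)/(1+\chi_j^2))_{j\in H}$. This gives an orthonormal frame $\mathsf E$ whose entries are $O(n^{-1/2})$ with probability tending to one.

Let $z=\mathsf E^\top\chi'$ and $x(w)=Y_0+\mathsf E(w-z)$ for $w\in\mathbb R^r$. Then $z\sim\mathcal N(0,q_0I_r/2)$ is independent of the map $x(\cdot)$. Define
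$$\Phi(w)=\sqrt n\,(F_i(x(w)))_{i\le r},\qquad \tilde\Phi(w)=\sqrt n\,(\tilde F_i(x(w)))_{i\le r}.$$

Their derivatives are $O(n^{-1/2})$-Lipschitz in $w$. At $w=z$, the law of large numbers shows that both derivatives converge to the same matrix. This matrix is the product of the positive definite matrix $(\mathbb E[h_i(\chi_m)h_{i'}(\chi_m)/(1+\chi_m^2)])_{i,i'}$ and an invertible Gram–Schmidt factor.

The first component of $\tilde\Phi(z)-\Phi(z)$ is centered with variance $O(\epsilon)$. If $r=2$, the second is $O_P(\sqrt n\,\epsilon)=o_P(1)$. Thus $\tilde\Phi-\Phi\to0$ in probability, uniformly on bounded sets.

It follows that, with probability tending to one, $\Theta=\tilde\Phi^{-1}\circ\Phi$ is defined on a ball of slowly growing radius and is within $o(1)$ of the identity in $C^1$ there. Set $\Theta$ equal to the identity outside that ball and on the exceptional event. By the change of variables formula, the conditional law of $\Theta(z)$ is within $o(1)$ of the law of $z$. Take $\tilde Y_0=x(\Theta(z))$. ∎

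We may assume $\eta\ge n^{-1/4}$.

### C.2 Coupling the remaining layers

Let $\mathcal F_l$ be generated by the variables of Lemma 3 and by $B$ up to time $l/L$. Given $\tilde Y_l$, put
$$\tilde V_l=\tilde F_1(\tilde Y_l),\qquad D_{i,l}=\tilde F_i(\tilde Y_l)-F_i(Y_l),\qquad e_l=\frac nL\sum_{i\le r}\gamma_i^2D_{i,l}^2 .$$

Fix a large $R$. If (4) fails, set $T=0$. Otherwise, let $T$ be the first $l$ at which one of the following conditions fails, or $T=L$ if there is no such $l$.

- **(S1)** $\|Y_l\|^2\le Rn$, $\ \sum_{j\le k}|Y_l^j|^2\le R$, $\ \sum_{j>n}|Y_l^j|^2\le R\epsilon n$, $\ V_l\ge1/R$, and
$$\Big(\frac1n\sum_{k<j\le n}(f_i'c_{i'})(Y_l^j)\Big)_{i,i'\le r}\succeq I/R .$$
- **(S2)** $\|\tilde Y_l-Y_l\|\le1$ and $\sum_{l'<l}e_{l'}\le1$.

By Lemma 2, the time change and Doob's inequality,
$$\lim_{R\to\infty}\limsup_n\mathbb P(\text{(S1) fails for some }l)=0.\tag{5}$$
The matrix condition uses the linear independence of the $f_i'$. From now on, constants may depend on $R$, and estimates at layer $l$ are made on $\{l<T\}$.

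Let $\kappa=\epsilon+n^{-1/2}$. Suppose $|h(x)-h(x')|\le C(1+|x|+|x'|)|x-x'|$. By (S1), (S2) and Cauchy–Schwarz,
$$\Big|\frac1n\sum_{j\in H}h(\tilde Y_l^j)-\frac1n\sum_{k<j\le n}h(Y_l^j)\Big|\le C\kappa.\tag{6}$$
This applies to $g$, $\psi$, $f_i'f_{i'}'$ and $f_i'c_{i'}$. In particular, $|D_{1,l}|+|D_{2,l}|\le C\kappa$, and $V_l,\tilde V_l$ are bounded above and away from zero. Writing $\mathcal E_p=\sum_{l<p\wedge T}e_l$, we have, for large $n$,
$$D_{1,l}^2\le e_l\le C\kappa^2,\qquad \mathcal E_L\le2.\tag{7}$$

**The rotation.** Let $A$ and $\tilde A$ have columns $\sqrt n\nabla F_i(Y_l)$ and $\sqrt n\nabla\tilde F_i(\tilde Y_l)$, for $i\le r$. By (S1) and (6), their Gram matrices are bounded, uniformly positive definite, and differ by $O(\kappa)$. Also $\|A-\tilde A\|_F^2\le C\epsilon$. Their QR decompositions $A=Q\Sigma$ and $\tilde A=\tilde Q\tilde\Sigma$ therefore satisfy
$$\|\Sigma-\tilde\Sigma\|\le C\kappa,\qquad \|Q-\tilde Q\|_F^2\le C\epsilon .$$
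Composing at most two plane rotations gives an $\mathcal F_l$-measurable orthogonal matrix $O_l$ with
$$O_lQ=\tilde Q,\qquad \|O_l-I\|_F^2\le C\epsilon .$$

**The control.** By (S1) and (6), the matrix $(\nabla\tilde F_i(\tilde Y_l)\cdot c_{i'}(\tilde Y_l^H))_{i,i'\le r}$ has a bounded inverse. So there is a linear combination $u_l$ of the vectors $c_{i'}(\tilde Y_l^H)$ with
$$\nabla\tilde F_i(\tilde Y_l)\cdot u_l=-\gamma_iD_{i,l}\quad(i\le r),\qquad \|u_l\|_\infty^2\le CLe_l/n.\tag{8}$$

**The process.** On $[l/L,(l+1)/L]$, for $l<T$, keep the first $k$ coordinates of $\tilde Y$ equal to those of $Y$, and let
$$d\tilde Y^H=\sqrt{\tilde V_l}\,O_l\,dB^H+u_l\,dt .$$
After layer $T$, let $\tilde Y$ evolve as an ordinary network of width $m$.

For $l<T$, the relative entropy of the $\mathcal F_l$-conditional law of $\tilde Y_{l+1}$, with respect to the true transition $\mathcal N(\tilde Y_l,\tilde V_lI/L)$, is
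$$\frac k2\Big(\frac{V_l}{\tilde V_l}-1-\log\frac{V_l}{\tilde V_l}\Big)+\frac{\|u_l\|^2}{2L\tilde V_l}\le Ce_l .$$
By convexity, conditioning only on the past of $\tilde Y$ cannot increase its expectation. The chain rule, Pinsker's inequality and Lemma 3 give
$$\mathrm{TV}(P_{n,L},P_{m,L})\le\mathbb P(T<L)+C\sqrt{\mathbb E\mathcal E_L}+o(1).\tag{9}$$

### C.3 The error recursion

By (8), for $i\le r$ we can write
$$D_{i,l+1}=(1-\gamma_i/L)D_{i,l}+b_{i,l}/L+\zeta_{i,l},\tag{10}$$
where $b_{i,l}$ is $\mathcal F_l$-measurable and $\mathbb E[\zeta_{i,l}\mid\mathcal F_l]=0$.

**Lemma 4 (Noise).** We have
$$L\,\mathbb E[\zeta_{1,l}^2\mid\mathcal F_l]\le C\Big(\frac{D_{1,l}^2+D_{2,l}^2}n+\frac{\epsilon^2}{n^2}+\frac1{nL}\Big).$$
If $r=2$, then $L\,\mathbb E[\zeta_{2,l}^2\mid\mathcal F_l]\le C/n^2$.

*Proof.* Expand $F_i$ and $\tilde F_i$ to first order in the hidden coordinates. The coefficient of the increment of $B^H$ is column $i$ of
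$$n^{-1/2}Q\big(\sqrt{\tilde V_l}\,\tilde\Sigma-\sqrt{V_l}\,\Sigma\big).$$
Since $\Sigma_{11}^2=F_2(Y_l)$ and $\tilde\Sigma_{11}^2=\tilde F_2(\tilde Y_l)$, the first column has norm at most $Cn^{-1/2}(|D_{1,l}|+|D_{2,l}|)$. If $r=2$, the second has norm at most $Cn^{-1/2}\kappa\le C'/n$.

Within either network, the Taylor remainders of the hidden coordinates are conditionally independent. Each is at most $C/n$ times a squared increment. By (7) and (8), the increments have fourth moment $O(L^{-2})$. So the remainders contribute variance $O(1/(nL^2))$.

The observed coordinates enter only $D_1$, through $(1/m-1/n)\sum_{j\le k}g(Y^j)$. They contribute variance $O(\epsilon^2/(n^2L))$. ∎

**Lemma 5 (Drift).** Uniformly in $p\le L$ and $i\le r$,
$$\mathbb E\sum_{l<p\wedge T}\frac nLb_{i,l}^2\le o(1)+\frac CL\sum_{l<p}\mathbb E\mathcal E_l .$$

*Proof.* Let
$$\Lambda(t)=\frac1{m-k}\sum_{j\in H}f_i''(\tilde Y^j(t))-\frac1{n-k}\sum_{k<j\le n}f_i''(Y^j(t)).$$
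Itô's formula gives
$$|b_{i,l}|\le CL\int_{l/L}^{(l+1)/L}\mathbb E\big[|\Lambda(t)|\,\big|\,\mathcal F_l\big]dt+C\Big(|D_{1,l}|+\frac1n+\epsilon\mathbf 1_{i=2}+\sqrt{e_l/n}\Big).$$
The last term bounds the change of $\nabla\tilde F_i\cdot u_l$ during the layer. The other terms in the bracket come from the two volatilities, the normalizations and the observed coordinates.

By (7), the bracket contributes $O(n/L+1/n+n\epsilon^2\mathbf 1_{i=2})=o(1)$ to the sum in the lemma. By Jensen's inequality, it remains to bound $n\,\mathbb E\int_0^{(p\wedge T)/L}\Lambda^2$.

Introduce the process without the control,
$$Y^\circ(t)=Y_0^H+\int_0^t\sqrt{\tilde V}\,O\,dB^H,\qquad t\le T/L .$$
Both $Y^\circ$ and $Y^H$ are time-changed Brownian motions to which Lemma 1 applies. Moreover, $\|\sqrt{\tilde V_l}O_l-\sqrt{V_l}I\|_F^2\le C(\epsilon+nD_{1,l}^2)$. By Doob's inequality and (7),
$$\mathbb E\sup_{t\le T/L}\|Y^\circ(t)-Y^H(t)\|^2\le C(\epsilon+n/L)\to0.\tag{11}$$
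We pass from the first average in $\Lambda$ to the second in three steps.

*From $\tilde Y^H$ to $Y^\circ$.* By (4), (8) and Cauchy–Schwarz, on layer $l$,
$$\|\tilde Y^H(t)-Y^\circ(t)\|_\infty\le\delta_l:=C\big(\eta+\sqrt{\mathcal E_{l+1}}\big)/\sqrt n.\tag{12}$$
The function $f_i''$ is Lipschitz apart from a possible jump at zero. So the average changes by at most
$$C\delta_l+\frac Cn\#\{j:|Y^{\circ j}(t)|\le\delta_l\}.$$
By Lemma 1(c), this is at most $C'\delta_l$ outside an event of probability $o(1/n)$. On that event the change is bounded. Since $\mathcal E_{l+1}\le\mathcal E_l+C\kappa^2$, this step contributes at most $o(1)+CL^{-1}\sum_{l<p}\mathbb E\mathcal E_l$.

*From $Y^\circ$ to $Y^H$.* Fix $\delta>0$. Write $f_i''$ as a Lipschitz function plus a constant multiple of $h(x)=\operatorname{sgn}(x)(1-|x|/\delta)_+$. The Lipschitz part contributes $o(1)$ by (11). We have $\bar h=0$ and $\overline{h^2}\le C\delta$. So Lemma 1(b), applied to each process, bounds the contribution of $h$ by $C\delta$. Since $\delta$ is arbitrary, this step contributes $o(1)$.

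*Removing the passive coordinates.* Apply Lemma 1(b) to $Y^H$ with
$$a_j=\frac1{m-k}-\frac{\mathbf 1_{j\le n}}{n-k}.$$
These weights sum to zero, and $\sum_ja_j^2\le C\epsilon/n$. This step contributes $O(\epsilon)$. ∎

### C.4 Conclusion of the proof

By (10) and convexity of the square,
$$\mathbb E[D_{i,l+1}^2\mid\mathcal F_l]\le\Big(1-\frac{\gamma_i}L\Big)D_{i,l}^2+\frac{b_{i,l}^2}{\gamma_iL}+\mathbb E[\zeta_{i,l}^2\mid\mathcal F_l].$$
Multiply by $n\gamma_i$ and sum over $l<p\wedge T$. Since $D_{i,0}=0$ on $\{T>0\}$ for $i\le r$, we get
$$E_i(p):=\mathbb E\sum_{l<p\wedge T}\frac{n\gamma_i^2}LD_{i,l}^2\le\mathbb E\sum_{l<p\wedge T}\Big(\frac nLb_{i,l}^2+n\gamma_i\zeta_{i,l}^2\Big).$$

Put $\Pi(p)=L^{-1}\sum_{l<p}\mathbb E\mathcal E_l$. In both cases $\gamma_1\epsilon^2/n\to0$ and $\gamma_1/L\to0$. Lemmas 4 and 5, together with (7), give
$$E_1(p)\le o(1)+C\Pi(p)+\frac{C\gamma_1}L\,\mathbb E\sum_{l<p\wedge T}D_{2,l}^2.\tag{13}$$
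We bound the last term separately in each regime.

- **Closed activation.** The identity $\psi=\alpha g+\beta$ gives $D_{2,l}=\alpha D_{1,l}+O(\epsilon)$. The last term is $O(\gamma_1/L+\gamma_1\epsilon^2)=o(1)$.
- **$L=o(n^3)$.** Here $\gamma_1=o(n)$ and $|D_{2,l}|\le C\kappa$. The last term is $O(\gamma_1\epsilon^2+\gamma_1/n)=o(1)$.
- **Case $r=2$.** Since $\gamma_1=n\gamma_2^2$, the last term equals $CE_2(p)$. Lemmas 4 and 5 give $E_2(p)\le o(1)+C\Pi(p)+C\gamma_2/n$, and $\gamma_2/n\to0$.

In every regime, uniformly in $p\le L$,
$$\mathbb E\mathcal E_p=\sum_{i\le r}E_i(p)\le o(1)+\frac CL\sum_{l<p}\mathbb E\mathcal E_l .$$
Gronwall's lemma gives $\mathbb E\mathcal E_L\to0$. By (11) and (12), we then have $\|\tilde Y_T-Y_T\|\to0$ in probability. So the probability of stopping because (S2) fails tends to zero, as does the probability that (4) fails. Inequality (9) becomes
$$\limsup_n\mathrm{TV}(P_{n,L},P_{m,L})\le\limsup_n\mathbb P(\text{(S1) fails for some }l).$$
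Letting $R\to\infty$ and using (5) completes the proof. ∎
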